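# Local Minimax Estimation near the Zeros of a Regression Function under Multiplicative and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies pointwise estimation of $|f|$ in the model $Y=f(X)U+V$. The design is uniform on $[0,1]^d$, $U\sim N(0,1)$, and $V\sim N(0,\sigma^2)$ with known $\sigma\in[0,1]$. The function $f$ lies in a Hölder ball of smoothness $s$ and known radius, and it may vanish and change sign. The error at each $f$ is compared with the two-point risk of that same $f$. We prove that this benchmark can be attained at every $f$, up to logarithms and for every $\sigma$, if and only if $d=1$ or $s\le2$. In these cases we determine it up to constants and attain it without knowing $s$. For $d=1$ it is expressed through the complex zeros of a local polynomial. For $d\ge2$ and $s>2$, every estimator loses a power of $n$ when $\sigma=0$, but the benchmark is attainable again when $\sigma\ge(\ln n/n)^{s/(2s+d)}$. We also recover $f$ itself, up to one sign on each connected region where it is not too flat.

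## 1. Introduction

In the classical regression model $Y_i=f(X_i)+\varepsilon_i$, adding a known function to $f$ merely translates the data. Functions of equal smoothness are therefore equally hard to estimate, and one minimax rate describes the problem. The situation is different in the model

$$Y_i=f(X_i)U_i+V_i,\qquad i\in\{1,\dots,n\},\tag{1}$$

which is used for speckle in coherent imaging. Near a zero of $f$ the multiplicative noise switches off, which helps. At the same time $f^2$ sinks below the additive noise, which hurts.

Chesneau et al. [1] constructed wavelet estimators of $r=f^2$ and bounded their integrated risk. Kou, Huang and Guo [2] obtained the pointwise rate $n^{-s/(2s+1)}$ in local Hölder space. Their rate is the same whether $V_i$ is independent of $X_i$ or is a known function of $X_i$. Malekian et al. [3] found global minimax rates for functions bounded away from zero, and Jana [4] treated deep network estimators. These are worst-case results. They do not say how well a given $f$ can be estimated at a given point.

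Rates that depend on the unknown function are available in related models. Patschkowski and Rohde [5] obtained them for densities of smoothness at most two. Ray and Schmidt-Hieber [6] allowed any smoothness, under a flatness condition at the zeros. Here we allow every smoothness and every kind of zero. The benchmark is the two-point risk $R_n(f)$, in the sense of Cai and Low [7]. For Gaussian noises with known $\sigma$ and uniform design, we prove the following.

- A multiscale estimator recovers $|f|$ everywhere, and recovers $f$ up to one sign on each connected region where $f$ is not too flat (Theorem 1).
- If $d=1$ or $s\le2$, then $R_n(f)$ has an explicit expression for every $f$ and $\sigma$. The same estimator attains it up to logarithms (Theorem 2).
- For all $d$ and $s$, a second estimator, which uses $s$, attains $R_n(f)$ up to logarithms if $\sigma\ge(\ln n/n)^{s/(2s+d)}$ (Theorem 3).
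- If $d\ge2$, $s>2$ and $\sigma=0$, every estimator misses $R_n(f)$ by a power of $n$ at some $f$ (Theorem 4).

The two situations of [2] thus differ greatly. For example, at a zero of order $k<s$ in dimension one, the rate is $n^{-k}$ for $\sigma=0$ and $n^{-s/(2s+2k+1)}$ for $\sigma=1$.

Several tools come from earlier work. Choosing a smooth function that passes multiscale residual tests goes back to Nemirovski [8] and Davies and Kovac [9]. Moduli of continuity and the associated linear estimators are due to Donoho and Liu [10] and Donoho [11]. Recovery up to one phase per component appears in deterministic phase retrieval [12]. Compton and Valiant [13] studied when two-point rates are attainable for a location parameter.

## 2. Assumptions, Local Hölder Space and Two-Point Risk

Let $\Omega=[0,1]^d$ and fix an interior point $x_0$. The following assumptions hold throughout.

- A1: All $X_i,U_i,V_i$ are independent, and $X_i$ is uniform on $\Omega$.
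- A2: $U_i\sim N(0,1)$.
- A3: $V_i\sim N(0,\sigma^2)$, where $\sigma\in[0,1]$ is known and may depend on $n$.

A known function of $X_i$ can be subtracted from $Y_i$, so the second situation of [2] is the case $\sigma=0$.

Write $s=N+\delta$ with $N\in\mathbb N$ and $0<\delta\le1$. Let $\|f\|_s$ be the maximum of the sup norms on $\Omega$ of all derivatives of order at most $N$, and of the $\delta$-Hölder constants, for the distance $|\cdot|_\infty$, of those of order $N$. Put $H^s(L)=\{f:\|f\|_s\le L\}$, where $L$ is known.

We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ for two-sided bounds. Constants never depend on $f$, $\sigma$ or $n$. We take $n$ large and set $\ell=\ln n$ and $\tau_n=\ell/n$.

A *box* is a closed rectangular box of any orientation, $|K|$ is its volume, and $\|u\|_K=\sup_K|u|$. Let $B(x,h)=\{y\in\Omega:|y-x|_\infty\le h\}$. Fix a smooth product cutoff $0\le\chi\le1$ that is supported in $[-1,1]^d$ and equals one on $[-\frac12,\frac12]^d$, and put $\chi_h(x)=\chi((x-x_0)/h)$. The size of $u$ at scale $h$ is

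$$F_u(x,h)=h^s+\sum_{|\nu|\le N}|\partial^\nu u(x)|\,h^{|\nu|}.$$

**Lemma 1.** *Let $\|u\|_s,\|v\|_s\lesssim1$ and $h\le1$, and let $K\subseteq\Omega$ be a box of diameter $\rho$.*

(i) *If $E\subseteq K$ and $|E|\gtrsim|K|$, then $\|u\|_K^2\lesssim|E|^{-1}\int_Eu^2+\rho^{2s}$.*

(ii) *$F_u(x,h)\sim\|u\|_{B(x,h)}+h^s$, and $\|\partial^\nu u\|_{B(x,h)}\lesssim h^{-|\nu|}F_u(x,h)$ for $|\nu|\le N$.*

(iii) *$\|u\chi_h\|_s\lesssim h^{-s}F_u(x_0,h)$.*

(iv) *If $\|u\|_K,\|v\|_K\ge C_0\rho^s$ with $C_0$ large, there is a box $K'\subseteq K$ with $|K'|\gtrsim|K|$ on which $|u|\gtrsim\|u\|_K$ and $|v|\gtrsim\|v\|_K$.*

**Proof.** Replace $u$ and $v$ by their Taylor polynomials $P$ and $Q$, with error $O(\rho^s)$, and map the box to the unit cube. Then (i) is the Remez inequality and (ii) is equivalence of norms. Part (iii) follows from (ii) and the Leibniz rule. For (iv), compactness gives $\|PQ\|_K\sim\|P\|_K\|Q\|_K$. Both factors are therefore large at a maximum point of $|PQ|$, and they remain large on a fixed fraction of the cube. □

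The two-point risk at $f$ is

$$R_n(f)=\sup_{\|g-f\|_s\le1}\ \inf_T\ \max_{e\in\{f,g\}}\mathbb E_e\big|T-|e(x_0)|\big|.$$

It is the error that remains unavoidable when the truth is known to be either $f$ or one least favorable alternative. Put

$$\Delta(f,g)=\big||f(x_0)|-|g(x_0)|\big|,\qquad D(f,g)=\int_\Omega\Big(\frac{f^2-g^2}{f^2+g^2+2\sigma^2}\Big)^2dx,$$

with $0/0=0$. The Hellinger affinity of $N(0,a)$ and $N(0,b)$ is $\{1-(\frac{a-b}{a+b})^2\}^{1/4}$. So the affinity for one observation lies between $1-D$ and $1-D/4$. Le Cam's testing inequalities give

$$\tfrac14\Delta(1-D)^{2n}\le\inf_T\max_{e\in\{f,g\}}\mathbb E_e\big|T-|e(x_0)|\big|\le\Delta\exp(-nD/4).\tag{2}$$

For $g=f+u$ we have

$$\frac{|f^2-g^2|}{f^2+g^2+2\sigma^2}\lesssim\frac{|u|(|f|+|u|)}{f^2+u^2+\sigma^2}\lesssim\frac{|u|}{|f|+|u|+\sigma}.\tag{3}$$

These bounds are unchanged when $u$ is replaced by $-u$. In lower bounds we always choose the sign of $u$ so that $\Delta(f,f+u)=|u(x_0)|$.

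Let $\omega(\tau)=\sup\{\Delta(f,g):\|g-f\|_s\le1,\ D(f,g)\le\tau\}$. By (2), and by using a bump of width $cn^{-1/d}$,

$$R_n(f)\gtrsim\omega(1/n)\gtrsim n^{-s/d}.\tag{4}$$

**Definition 1.** *For small $\tau>0$, the local bandwidth $h_\tau(x)$ is the solution $h$ of*

$$h^s=\sqrt{\tau/h^d}\,\big(F_f(x,h)+\sigma^2/F_f(x,h)\big).\tag{5}$$

As $h$ grows, $F_f(x,h)$ increases and $h^{-s}F_f(x,h)$ does not. Hence the solution is unique and continuous in $x$. Since $h^s\le F_f(x,h)\lesssim1$ for $h\le1$,

$$\tau^{s/d}\le h_\tau(x)^s\lesssim\tau^{s/(2s+d)}+(\sigma^4\tau)^{s/(4s+d)}.\tag{6}$$

## 3. Multiscale Estimator

Let $\mathcal S_n$ be the family of simplices of volume at least $\tau_n$ with vertices in $\Omega\cap n^{-2}\mathbb Z^d$. For $d=1$ these are intervals. Define

$$\hat\alpha_S=\frac1{n|S|}\sum_{i=1}^n(Y_i^2-\sigma^2)I_{\{X_i\in S\}}.$$

Let $\mathcal C_n$ be the set of continuous functions $g$ such that

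$$\Big|\hat\alpha_S-\frac1{|S|}\int_Sg^2\Big|\le\kappa\sqrt{\tau_n/|S|}\,\big(\|g\|_S^2+\sigma^2\big)\quad\text{for all }S\in\mathcal S_n.\tag{7}$$

The threshold in (7) is small where the candidate $g$ is small.

Fix an upper bound $m$ for $s$. For $0<t\le m$ put $\mathcal H_t=\{g:\|g\|_{t'}\le dL\text{ for all }0<t'\le t\}$. These sets are nested and compact in $C(\Omega)$, and $H^t(L)\subseteq\mathcal H_t$. The nonempty sets among the $\mathcal C_n\cap\mathcal H_t$ therefore have a common element. We take $\hat f$ to be a measurable choice of such an element, and $\hat f=0$ if all the sets are empty. This estimator does not use $s$.

**Definition 2.** *Functions $f$ and $g$ are $\tau$-close if $\|f\|_s,\|g\|_s\lesssim1$ and, for every box $K\subseteq\Omega$,*

$$\min_K|f^2-g^2|\lesssim\sqrt{\tau/|K|}\,\big(\|f\|_K^2+\|g\|_K^2+\sigma^2\big).\tag{8}$$

Note that $D(f,g)\le\tau$ implies (8). The constants in this definition are fixed so as to cover both this case and the next lemma. The large constant $A$ used below is chosen afterwards.

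**Lemma 2.** *Let $f\in H^s(L)$, $s\le m$ and $w>0$. If $\kappa$ is large enough, then with probability at least $1-n^{-w}$ we have $\|\hat f\|_s\le dL$ and $\hat f$ is $\tau_n$-close to $f$.*

**Proof.** Put $v=\|f\|_S^2+\sigma^2$. The $k$th absolute moment of $(Y_1^2-\sigma^2)I_{\{X_1\in S\}}$ is at most $k!(Cv)^k|S|$. Bernstein's inequality gives

$$\mathbb P\big(|\hat\alpha_S-\mathbb E\hat\alpha_S|>tv\big)\le2\exp\{-cn|S|\min(t,t^2)\}.$$

For $t=\kappa\sqrt{\tau_n/|S|}$ and $\kappa\ge1$, this is at most $2n^{-c\kappa}$. The size of $\mathcal S_n$ is polynomial in $n$, so $f\in\mathcal C_n$ with the stated probability. In that event $\hat f\in\mathcal C_n\cap\mathcal H_s$.

Inequality (8) is trivial when $|K|\le C\tau_n$. For $C$ large, any other box has sides much longer than $n^{-2}$ and contains some $S\in\mathcal S_n$ with $|S|\gtrsim|K|$. Apply (7) to $f$ and $\hat f$, and use the mean value theorem on $S$. □

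For a box $K$ write $e_K=\min_\pm\|g\pm f\|_K$ and $E_K=\max_\pm\|g\pm f\|_K$. The triangle inequality gives

$$\max(\|f\|_K,\|g\|_K)\le E_K\le e_K+2\|f\|_K.\tag{9}$$

**Lemma 3.** *Let $f$ and $g$ be $\tau$-close. Let $K\subseteq\Omega$ be a box of diameter $\rho$ with $|K|\ge C_1\tau$, where $C_1$ is large, and put $M=\|f\|_K+\rho^s$. Then*

$$e_K\lesssim\rho^s+\sqrt{\tau/|K|}\,(M+\sigma^2/M).\tag{10}$$

*In particular, for every $x\in\Omega$,*

$$e_{B(x,h_\tau(x))}\lesssim h_\tau(x)^s.\tag{11}$$

**Proof.** We may assume $e_K\ge C_0\rho^s$, so that $E_K\gtrsim M$. Apply Lemma 1(iv) to $g-f$ and $g+f$, and then (8) on $K'$. This gives

$$e_KE_K\lesssim\sqrt{\tau/|K|}\,(E_K^2+\sigma^2).$$

Divide by $E_K$, use (9), and absorb the term containing $e_K$ into the left side. This proves (10). For (11), take $K=B(x,C_1^{1/d}h_\tau(x))$ and use (5), (6) and Lemma 1(ii). □

Let $h_*$ be the bandwidth $h_{\tau_n}$ of the zero function. It satisfies $h_*^s\sim\tau_n^{s/d}+(\sigma^4\tau_n)^{s/(4s+d)}$.

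**Theorem 1.** *Assume A1–A3. Let $f\in H^s(L)$, $s\le m$ and $w>0$, and let $\kappa$ and then $A$ be large enough. With probability at least $1-n^{-w}$, the following hold.*

(i) *For all $x\in\Omega$, $\big||\hat f(x)|-|f(x)|\big|\lesssim h_{\tau_n}(x)^s$.*

(ii) *For each connected component $G$ of $\{x:F_f(x,h_*)>Ah_*^s\}$ there is a sign $\epsilon_G$ such that $|\hat f(x)-\epsilon_Gf(x)|\lesssim h_{\tau_n}(x)^s$ for all $x\in G$.*

**Remark 1.** *By (6), the error in (i) is at most of order $\tau_n^{s/(2s+d)}+(\sigma^4\tau_n)^{s/(4s+d)}$. This is the worst-case minimax rate up to logarithms. To see this, apply (2) and (3) to a bump of width $n^{-1/(2s+d)}$ at $f\equiv L/2$, and to one of width $(\sigma^4/n)^{1/(4s+d)}$ at $f\equiv0$.*

**Remark 2.** *A component in (ii) may contain zeros of $f$, so the sign is carried across them. Different components cannot be linked uniformly near $f$. Indeed, multiply $f$ by a cutoff at scale $h_*$ that vanishes near the set $\{F_f(\cdot,h_*)\le Ah_*^s\}$. This changes $f$ by $O(h_*^s)$ and keeps its Hölder norm bounded. The sign of the new function can be reversed on any component without changing the law of the data.*

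**Proof.** Part (i) follows from Lemma 2 and (11).

For (ii), let $x\in G$, $h=h_{\tau_n}(x)$, $\mu=h/h_*$ and $\varrho=F_f(x,h)/h^s$. If $\mu\le1$, then $\varrho\ge A$. Suppose $\mu>1$. Then $\varrho\ge A\mu^{-s}$. With $z=\sigma^2/h_*^{2s}$, equation (5) gives $\mu^{d/2}(1+z)\le\varrho+z$, so $\varrho\ge\mu^{d/2}$. In both cases $\varrho\ge A^{d/(2s+d)}$.

For large $A$, (9) and (11) now give $e_B<\|f\|_B\le E_B$, where $B=B(x,h)$ and $g=\hat f$. The norms $\|\hat f-f\|_B$ and $\|\hat f+f\|_B$ are continuous in $x$ and never equal on $G$. Hence the same one is the smaller throughout $G$. □

## 4. Exact Pointwise Rates

Near a zero, the error at $x_0$ can be much smaller than $h_\tau(x_0)^s$. To find it, abbreviate

$$h=h_\tau(x_0),\qquad F=F_f(x_0,h),\qquad B=B(x_0,h),\qquad\varepsilon=\sqrt{\tau/h^d}.$$

Call $x_0$ *bright* if $F\ge A(\sigma+h^s)$. In that case $\varepsilon\le h^s/F\le2\varepsilon$, $\varepsilon\le1/A$ and $\|f\|_B\sim F$. Moreover,

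$$\rho^s\lesssim\varepsilon\|f\|_{B(y,\rho)}\quad\text{whenever }B(y,\rho)\subseteq B.\tag{12}$$

Indeed, $\rho^{-s}F_f(y,\rho)\ge(2h)^{-s}F_f(y,2h)\gtrsim1/\varepsilon$, and Lemma 1(ii) applies.

In dimension one we approximate $f$ by a polynomial with small *relative* error. The Taylor polynomial need not have this property.

**Lemma 4.** *Let $d=1$ and $f\in H^s(L)$. If $\|f\|_J>(2N+3)L|J|^s$ on an interval $J$, there is a real polynomial $P$ of degree at most $N$ with $|f-P|\le|f|/2$ on $J$.*

**Proof.** Each point of $J$ imposes a closed convex constraint on $P\in\mathbb R^{N+1}$, and any $N+1$ points confine $P$ to a compact set. By Helly's theorem it suffices to treat $N+2$ points $a_0<\dots<a_{N+1}$.

Put $w_i=\prod_{j\ne i}(a_i-a_j)$. Numbers $p_i$ are the values of a polynomial of degree at most $N$ exactly when $\sum p_i/w_i=0$. So we need

$$\Big|\sum_if(a_i)/w_i\Big|\le\frac12\sum_i|f(a_i)/w_i|.$$

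The left side is a divided difference of order $N+1$. It is at most $L\rho^{\delta-1}$, where $\rho=a_{N+1}-a_0$. If the inequality failed, we would have $|f(a_i)|\le2L\rho^{\delta-1}|w_i|$ for all $i$.

Each of the $N+1$ terms of the Lagrange interpolant at $a_0,\dots,a_N$ would then be at most $2L|J|^s$ on $J$. The interpolation remainder is at most $L|J|^s$, by the same bound on divided differences. This contradicts the hypothesis. □

**Definition 3.** *Suppose $d=1$ or $s\le2$. If $x_0$ is not bright, put $\psi_\tau(f)=h^s$. If it is bright, define $\psi_\tau(f)$ as follows.*

(i) *For $d=1$, take $P$ from Lemma 4 on $B$ and factor $P(x)+i\sigma=c_0\prod_j(x-z_j)$. Put $y_j=\operatorname{Re}z_j$, $t_j=|\operatorname{Im}z_j|+\tau$, $\zeta_j=y_j+it_j$ and $W(x)=c_0\prod_j(x-\zeta_j)$. Then*

$$\psi_\tau(f)=|W(x_0)|\,\sqrt{\tau\Big(\frac1h+\sum_j\frac{t_j}{|x_0-\zeta_j|^2}\Big)}.\tag{13}$$

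(ii) *For $d\ge2$, let $\gamma$ be the Euclidean length of $\nabla f(x_0)$ if $s>1$, and let $\gamma=0$ if $s\le1$. Then*

$$\psi_\tau(f)=\varepsilon|f(x_0)|+b,\qquad b=(\tau\gamma)^{\frac s{s+d-1}}+(\tau\gamma\sigma)^{\frac s{2s+d-1}}.\tag{14}$$

Up to a constant, the sum in (13) is the classical Takenaka–Malmquist kernel on the diagonal for rational functions with poles $\zeta_j$.

In case (i), $|x-\zeta_j|\sim|x-z_j|+\tau$ for real $x$. Sup norms of polynomials of bounded degree are multiplicative up to constants, so

$$|W|\gtrsim|f|+\sigma\ \text{ on }B,\qquad\|W\|_B\sim F.\tag{15}$$

In case (ii), $\tau\gamma\le\varepsilon h^{s+d-1}$ and $\tau\gamma\sigma\le h^{2s+d-1}/A$. Hence $\rho_0:=b^{1/s}\le h$. If $\gamma>0$, the definition of $b$ also gives

$$\rho_0^{d-1}b^2\sim\tau\gamma(b+\sigma).\tag{16}$$

**Lemma 5.** *Suppose $d=1$ or $s\le2$. If $g$ is $\tau$-close to $f\in H^s(L)$, then $\Delta(f,g)\lesssim\psi_\tau(f)$.*

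**Proof.** By (11), after replacing $g$ by $-g$ if necessary, $u=g-f$ satisfies $\|u\|_B\lesssim h^s$. Since $\Delta(f,g)\le|u(x_0)|$, only bright points remain.

- **The case $d=1$: bounds on subintervals.** Call an interval $J\subseteq B$ admissible if $|J|\ge C_2\tau$ and $\|f\|_J\ge\sigma$. By (10) and (12), such an interval has
$$e_J\lesssim\sqrt{\tau/|J|}\,\|f\|_J.$$
For large $C_2$ this implies $e_J<\|f\|_J\le E_J$. For large $A$, the interval $B$ is admissible and $e_B=\|u\|_B$. Enlarging $J$ continuously to $B$ preserves admissibility, so $e_J=\|u\|_J$.

  Now let $J\subseteq B$ be any interval with $|J|\ge\tau$, and enlarge it until it first becomes admissible. The resulting interval $J'$ equals $J$, or has length $C_2\tau$, or has $\|f\|_{J'}=\sigma$. In each case $\|f\|_{J'}\lesssim\|W\|_J$ by (15). Therefore
$$\|u\|_J\lesssim\sqrt{\tau/|J|}\,\|W\|_J.\tag{17}$$

- **The case $d=1$: interpolation.** Let $\zeta_1,\dots,\zeta_k$ be the zeros with $|x_0-\zeta_j|\le h/2$, ordered so that $t_1\le\dots\le t_k$. The intervals $J_j=[y_j-t_j,y_j+t_j]$, $j\le k$, lie in $B$. Choose $a_j\in J_j$ successively, at distance at least $t_j/N$ from the earlier nodes.

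  For $x\in J_j$ we then have $|x-\zeta_j|\le2t_j$, and $|x-\zeta_i|\lesssim|a_j-a_i|$ for $i\le k$, $i\ne j$. For $i>k$ we have $|x-\zeta_i|\le3|x_0-\zeta_i|$ on all of $B$. Also $|x_0-a_i|\le2|x_0-\zeta_i|$. So the Lagrange basis polynomials $l_j$ of these nodes satisfy
$$|l_j(x_0)|\,\|W\|_{J_j}\lesssim|W(x_0)|\frac{t_j}{|x_0-\zeta_j|}.$$
By (17), $\sum_j|l_j(x_0)u(a_j)|\lesssim\psi_\tau(f)$. The interpolation remainder at $x_0$ is at most
$$\|u^{(k)}\|_B\prod_{j\le k}|x_0-a_j|\lesssim h^s\prod_{j\le k}\frac{|x_0-\zeta_j|}h\lesssim h^s\frac{|W(x_0)|}{\|W\|_B}\lesssim\varepsilon|W(x_0)|\le\psi_\tau(f).$$
This estimate also covers $k=0$.

- **The case $d\ge2$, $s\le2$.** If $|f(x_0)|\ge\gamma h/4$, then $|f(x_0)|\sim F$ and $\psi_\tau(f)\sim h^s$, which suffices.

  Otherwise $\gamma h\sim F$. On $B$, both $|\nabla f-\nabla f(x_0)|$ and $|\nabla u|$ are $O(h^{s-1})=O(\varepsilon\gamma)$. Hence $f$ has a zero $y\in B$ within distance $2|f(x_0)|/\gamma$ of $x_0$, and
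$$|u(x_0)|\lesssim|g(y)|+\varepsilon|f(x_0)|.$$
Let $K$ be centered at $y$, with one side of length $(b+\sigma)/\gamma$ along $\nabla f(y)$ and all other sides of length $C\rho_0$. Its diameter is $O(\rho_0)$, because $b/\gamma\lesssim\varepsilon\rho_0$ and
$$\rho_0^{2s+d-1}\ge\tau\gamma\sigma\sim h^{2s+d-2}\sigma/\gamma\gtrsim(\sigma/\gamma)^{2s+d-1}.$$
By (16), $|K|\sim\tau(b+\sigma)^2/b^2$, and $|K|\ge C_1\tau$ if $C$ is large. In Lemma 3 we have $M\sim b+\sigma$. Since $f(y)=0$, (10) gives $|g(y)|\le e_K\lesssim b$. □

**Lemma 6.** *Suppose $d=1$ or $s\le2$, and $f\in H^s(L)$. Then $\omega(\theta\tau)\gtrsim\theta^{s+1}\psi_\tau(f)$ for $0<\theta\le1$.*

**Proof.** We construct $u$ with $\|u\|_s\le1$, $|u(x_0)|\gtrsim\theta^{s+1}\psi_\tau(f)$ and $D=D(f,f+u)\lesssim\theta\tau$. Replacing $\theta$ by a small multiple then proves the claim. Below, $c$ is a small constant.

- **Points that are not bright.** Take $u=c(\theta h)^s\chi_{\theta h}$. If $\sigma\le h^s$, then $F\sim h^s$ and (5) gives $h^d\lesssim\tau$. So $D\le(2\theta h)^d\lesssim\theta\tau$. Otherwise $F\lesssim\sigma$, and (3) and (5) give $D\lesssim(\theta h)^d(h^sF/\sigma^2)^2\lesssim\theta\tau$.

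- **Bright points, $d=1$.** Each of the polynomials $Q=\varepsilon W$ and $Q=\sqrt{\tau t_j}\,W/(x-\zeta_j)$ satisfies $\int_B|Q/W|^2\lesssim\tau$. One of them has $|Q(x_0)|\gtrsim\psi_\tau(f)$. Multiplying by a unimodular constant and taking the real part, we may assume that it is real.

  By (15), $\|Q\|_B^2\lesssim h^{-1}\int_BQ^2\lesssim\varepsilon^2F^2\le h^{2s}$. So $u=c\theta^{N+1}Q\chi_h$ has $\|u\|_s\le1$. The points within $\theta\tau$ of some $y_j$ contribute $O(\theta\tau)$ to $D$. At all other points of $B$ we have $|W|\lesssim\theta^{-N}(|f|+\sigma)$, so by (3) they contribute $O(\theta^2\tau)$.

- **Bright points, $d\ge2$.** The choice $u=c\theta\varepsilon f\chi_h$ has $\|u\|_s\le1$ by Lemma 1(iii), and $D\lesssim\theta^2\tau$. It accounts for the first term of (14), and for all of $\psi_\tau(f)$ when $|f(x_0)|\ge\gamma h/4$.

  In the remaining case, also consider $u=c(\theta\rho_0)^s\chi_{\theta\rho_0}$. Along lines parallel to $\nabla f(x_0)$, the slope of $f$ in $B$ is at least $\gamma/2$. Integrating (3) along these lines and using (16), we get
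$$D\lesssim(\theta\rho_0)^{d-1}\frac{b^2}{\gamma(b+\sigma)}\lesssim\theta\tau.\qquad\square$$

**Theorem 2.** *Assume A1–A3, and suppose $d=1$ or $s\le2$. Let $s\le m$ and $1\le p<\infty$, and let $\kappa$ be large enough in terms of $m,p,d$. Uniformly in $f\in H^s(L)$ and $\sigma\in[0,1]$,*

$$R_n(f)\sim\psi_{1/n}(f)$$

*and*

$$\Big\{\mathbb E_f\big||\hat f(x_0)|-|f(x_0)|\big|^p\Big\}^{1/p}\lesssim\psi_{\tau_n}(f)\lesssim(\ln n)^{s+1}R_n(f).$$

**Remark 3.** *Let $f$ be fixed. For $d=1$, at a zero of order $k<s$, Theorem 2 gives $R_n(f)\sim n^{-k}$ when $\sigma=0$ and $R_n(f)\sim n^{-s/(2s+2k+1)}$ when $\sigma=1$. At a simple zero with $\sigma\le n^{-1/(2s-1)}$, it gives $1/n+\sqrt{\sigma/n}$. For $d\ge2$, $1<s\le2$ and $\sigma=0$, a zero with nonzero gradient has the rate $n^{-s/(s+d-1)}$ familiar from boundary estimation [14].*

**Remark 4.** *For $r=f^2$, apply the theorem with $2p$ in place of $p$. The estimator $\hat f(x_0)^2$ then has $L^p$ error $O\{\psi_{\tau_n}(f)(|f(x_0)|+\psi_{\tau_n}(f))\}$.*

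**Proof.** Lemmas 5 and 6 give

$$\omega(\tau)\sim\psi_\tau(f),\qquad\psi_\tau(f)\lesssim\theta^{-s-1}\psi_{\theta\tau}(f).\tag{18}$$

With (4), this shows $R_n(f)\gtrsim\psi_{1/n}(f)\gtrsim n^{-s/d}$.

Conversely, let $\|g-f\|_s\le1$ and $z=\max\{1,nD(f,g)\}$. If $z\le\ell^2$, then (2) and (18) bound the risk of the pair by $Cz^{s+1}\exp(-z/4)\psi_{1/n}(f)$. If $z>\ell^2$, that risk is at most $\exp(-\ell^2/4)$. Hence $R_n(f)\lesssim\psi_{1/n}(f)$.

For the estimator, use Lemma 5 on the event of Lemma 2 with $w=pm/d$. Outside that event the error is bounded. The final inequality is (18) with $\theta=1/\ell$. □

## 5. Linearized Estimator

We now allow all $d$ and $s$, and assume

$$\tau_n^{s/(2s+d)}\le\sigma\le1.\tag{19}$$

Away from the zeros of $f$, the following transform makes the model linear.

**Lemma 7.** *Define*

$$\varphi(y)=\sqrt{2/\pi}\,\Big(\sigma+\int_0^{1/\sigma}\frac{1-\exp(\sigma^2t^2/2)\cos ty}{t^2}\,dt\Big).$$

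*Then $|\varphi(y)|\lesssim|y|+\sigma$. If $Y\sim N(0,a^2+\sigma^2)$, then $\big|\mathbb E\varphi(Y)-|a|\big|\le\sigma\exp\{-a^2/(2\sigma^2)\}$.*

**Proof.** The numerator in the integral is at most $1-\cos ty+C\sigma^2t^2$ in absolute value, which gives the first bound. Next, $\int_0^\infty t^{-2}\{1-\exp(-a^2t^2/2)\}\,dt=|a|\sqrt{\pi/2}$. Therefore

$$\mathbb E\varphi(Y)-|a|=\sqrt{2/\pi}\int_{1/\sigma}^\infty t^{-2}\exp(-a^2t^2/2)\,dt.\qquad\square$$

Let $\tilde f$ be the multiscale estimator computed from the first half of the sample. In this section $h,F,B,\varepsilon$ are computed from $\tilde f$, with $\tau=\tau_n$. Closeness is symmetric. So on the event of Lemma 2, (11), (6) and (19) give, for some constant $C_3$,

$$\min_\pm\|f\pm\tilde f\|_B\le C_3h^s\lesssim\sigma.\tag{20}$$

If $\|\tilde f\|_s>dL$ or $F\le\ell^2\sigma$, set $\hat T=|\tilde f(x_0)|$. Otherwise put

$$G=\{x\in B:|\tilde f(x)|\ge\ell\sigma\},\qquad\mathcal U=\{u:\|u\|_s\le2dL,\ \|u\|_B\le C_3h^s\},$$

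$$\lambda=\sup\Big\{u(x_0):u\in\mathcal U,\ \int_Gu^2/\tilde f^2\le\tau_n\Big\}.$$

By scaling, $u(x_0)\le\lambda+\lambda\tau_n^{-1/2}\|u/\tilde f\|_{L^2(G)}$ for all $u\in\mathcal U$. The set $\mathcal U$ is compact, convex and symmetric. As in [11], the minimax theorem yields a weight $\beta$ supported on $G$ such that

$$\|\beta\|_{L^2}\le\lambda\tau_n^{-1/2},\qquad\sup_{u\in\mathcal U}\Big|u(x_0)-\int_G\beta u/\tilde f\Big|\le\lambda.\tag{21}$$

For the second half of the sample, let $Z_i=\beta(X_i)\{\varphi(Y_i)/|\tilde f(X_i)|-1\}$ if $X_i\in G$, and $Z_i=0$ otherwise. Let $\bar Z$ be the median of their means over $\lceil\kappa\ell\rceil$ groups of equal size. Set $\hat T=\min\{|\tilde f(x_0)+\bar Z|,L\}$.

**Theorem 3.** *Assume A1–A3 and (19). For all $d\ge1$, $0<s\le m$ and $1\le p<\infty$, and for $\kappa$ large enough,*

$$\Big\{\mathbb E_f\big|\hat T-|f(x_0)|\big|^p\Big\}^{1/p}\lesssim(\ln n)^{9s+2}R_n(f)\quad\text{uniformly in }f\in H^s(L).$$

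**Proof.** By (4), events of probability at most $n^{-ps/d}$ can be ignored. Condition on a pilot $\tilde f$ in the event of Lemma 2. By (20), after changing the sign of $f$ if necessary, $u_0=f-\tilde f\in\mathcal U$.

- **The case $F\le\ell^2\sigma$.** The error is $O(h^s)$. On $B$ we have $|f|\lesssim F$, and (5) gives $h^sF/\sigma^2\le2\ell^4\varepsilon$. By (3), the bump $c(\theta h)^s\chi_{\theta h}$ has $D\lesssim\theta\ell^8\tau_n$. Taking $\theta=c\ell^{-9}$ shows that $R_n(f)\gtrsim\ell^{-9s}h^s$.

- **The error when $F>\ell^2\sigma$.** On $G$ we have $1/2\le f/\tilde f\le2$. Lemma 7 gives
$$\mathbb EZ_i=\int_G\beta u_0/\tilde f+O\big(\|\beta\|_{L^2}\exp(-\ell^2/8)\big),\qquad\mathbb EZ_i^2\lesssim\lambda^2/\tau_n.$$
Each group mean has variance $O(\lambda^2)$. Apply Chebyshev's inequality within the groups and Hoeffding's inequality across them. Together with (21), this shows $|\bar Z-u_0(x_0)|\lesssim\lambda$ outside an event of probability at most $n^{-c\kappa}$.

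- **Comparison of $\lambda$ with $R_n(f)$.** Let $u$ be feasible in the definition of $\lambda$. We must control $u$ on the discarded set as well.

  Take $x\in B(x_0,h/2)\setminus G$, and let $C_4$ be a large constant. The point $x_0$ is bright for $\tilde f$, so (12) gives $\|\tilde f\|_{B(x,h/2)}\gtrsim F>\ell^2\sigma$. Hence there is a cube $K=B(x,\rho)\subseteq B$ with $\|\tilde f\|_K=C_4\ell\sigma$. By (12) again, $\rho^s\lesssim\varepsilon\ell\sigma$.

  For $C_4$ large, Lemma 1(iv) shows that $|K\cap G|\gtrsim|K|$. Lemma 1(i) then gives
$$\sigma^{-2}\int_Ku^2\lesssim\ell^2\int_{K\cap G}u^2/\tilde f^2+\ell^2\varepsilon^2|K|.$$
By the Besicovitch covering theorem, a subfamily of these cubes with bounded overlap covers $B(x_0,h/2)\setminus G$. Since $\varepsilon^2h^d=\tau_n$, summation yields
$$\int_{B(x_0,h/2)}\frac{u^2}{f^2+\sigma^2}\lesssim\ell^2\tau_n.$$
By Lemma 1(iii) and (3), the perturbation $c\ell^{-3/2}u\chi_{h/2}$ has Hölder norm at most one and $D\le1/n$. Thus $R_n(f)\gtrsim\ell^{-3/2}\lambda$. □

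## 6. Lower Bound without Additive Noise

**Theorem 4.** *Assume A1–A3 with $\sigma=0$. If $d\ge2$ and $s>2$, there is $c=c(s,d)>0$ such that, for large $n$,*

$$\inf_T\sup_{f\in H^s(L)}\frac{\mathbb E_f\big|T-|f(x_0)|\big|}{R_n(f)}\ge n^c.$$

**Remark 5.** *In the example below, the zero set consists of many small closed surfaces. If their shapes are known, a very small common displacement is detectable. If their widths are unknown, the displacement must be estimated by averaging noisy centers, which is polynomially less accurate.*

**Proof.** Write $\lessapprox$ for inequality up to a power of $\ell$, and $\ll$ for being smaller by a positive power of $n$. Since $\sigma=0$, a fixed rescaling of the functions changes only constants below. It therefore suffices to construct a family with bounded Hölder norms.

- **The family.** Put $q=d-1$ and
$$k=n^{-1/(q+s/2)},\qquad\eta=k^{s/2},\qquad\Lambda=k^{1-s/2}\gg1,$$
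$$h_1=k\Lambda^{1/(s-1+q/2)},\qquad h_2=k\Lambda^{1/(s-1+q)},\qquad h_3=n^{-1/(2s-3+q)},$$
$$a=h_1^{s-1},\qquad v=h_3^{s-2},\qquad t=\eta/\sqrt v.$$
Direct calculation gives
$$n\eta k^q=1,\qquad(h_1/k)^qa^2=\eta^2,\qquad h_2^{s-1}=1/(nh_2^q),\tag{22}$$
and
$$(a/\eta)^2=\Lambda^{-\frac{2q}{2s-2+q}},\qquad v=\Lambda^{-\frac{2q+s}{2s-3+q}},\qquad(t/k)^2=\Lambda^{-\frac{3(s-2)}{2s-3+q}}.$$
Consequently $h_1,h_3\ll1$, and
$$a\ll\eta\ll t\ll k\ll h_2\ll\min(h_1,h_3),\qquad\eta^2+th_2^{s-1}\ll at.\tag{23}$$

  Translate the coordinates so that $x=(y,z)\in\mathbb R\times\mathbb R^q$ and $x_0=(t,0)$. Let $0\le\phi\le1$ be smooth and supported in $(-\frac12,\frac12)^q$. Choose it equal to one on a ball around zero, with $\nabla\phi\ne0$ wherever $0<\phi<1$. For $\xi_j\in[2,3]$ and $0\le\theta\le1$, define
$$f_{\xi,\theta}(x)=y^2+\eta^2\Big(1-\sum_{j\in\mathbb Z^q}\xi_j\phi(z/k-j)\Big)+\theta ay\,\chi(x/h_1).$$
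These functions have bounded Hölder norms, because $\eta^2=k^s$ and $a=h_1^{s-1}$.

- **Their two-point risks.** Let $f=f_{\xi,\theta}$, $\|g-f\|_s\le1$ and $D(f,g)\le\tau:=\ell^2/n$. For $\eta\le h\le1$ we have $F_f(0,h)\sim h^2$, so $h_3\lesssim h_\tau(0)\lessapprox h_3$. By (11) and Lemma 1(ii), for a suitable sign, $u=\pm g-f$ satisfies $|\partial_y^2u|\lessapprox v$ on $B(0,h_2)$.

  Let $D_z$ be the integral defining $D$ along the line with second coordinate $z$. Fix $\rho\in\{k,h_2\}$. By Markov's inequality, a fixed fraction of the points $z\in[-\rho,\rho]^q$ satisfy both $D_z\le C\tau/\rho^q$ and $\phi(z/k-j)=1$ for some $j$.

  For such $z$, the function $f(\cdot,z)$ has zeros $y_\pm$ with $\pm y_\pm\sim\eta$. Apply Lemma 3 in dimension one, with $C\tau/\rho^q$ in place of $\tau$, to intervals of length $C_1C\tau/\rho^q\lessapprox\eta$ around these zeros. This gives $|u(y_\pm,z)|\lessapprox\eta/(n\rho^q)$. Linear interpolation between $y_-$ and $y_+$ then gives
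$$|u(0,z)|\lessapprox\frac\eta{n\rho^q}+v\eta^2,\qquad|\partial_yu(0,z)|\lessapprox\frac1{n\rho^q}+v\eta.$$

  Now apply Lemma 1(i) in dimension $q$ to $u(0,\cdot)$ with $\rho=k$. Apply it also to $\partial_yu(0,\cdot)$, which has smoothness $s-1$, with $\rho=h_2$. By (22), $|u(0)|\lessapprox\eta^2$ and $|\partial_yu(0)|\lessapprox h_2^{s-1}+v\eta$. Since $vt^2=\eta^2$, Taylor's formula yields $|u(x_0)|\lessapprox\eta^2+th_2^{s-1}$.

  By (2), alternatives with $D>\ell^2/n$ are negligible. Hence, uniformly in $\xi$ and $\theta$,
$$R_n(f_{\xi,\theta})\lessapprox\eta^2+th_2^{s-1}\ll at.\tag{24}$$

- **A mixture experiment.** Add independent $N(0,\varsigma^2)$ errors to the responses, with $\varsigma=n^{-10}$. Every member of the family satisfies $|\{|f|\le r\}|\lesssim\sqrt r$. So the law of the sample changes in total variation by at most
$$Cn\int\min(1,\varsigma^2/f^2)\lesssim n\sqrt\varsigma=o(1).$$

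  Draw the $\xi_j$ independently from the density $p_0(\xi)=2\sin^2(\pi\xi)$ on $[2,3]$, which has finite Fisher information. Given the design, the data in different columns $\{z/k-j\in[-\frac12,\frac12)^q\}$ are independent. The Fisher information of the mixture for $\theta$ is therefore a sum over the $O((h_1/k)^q)$ columns that meet the support of $\chi(\cdot/h_1)$.

  Fix one column $j$. For its observations write $f_i=f(X_i)$, $w_i=f_i^2+\varsigma^2$ and $s_i=f_i(Y_i^2/w_i-1)/w_i$. Put
$$S=\sum_is_i\,\partial_\theta f(X_i),\qquad S'=\sum_is_i\,\partial_{\xi_j}f(X_i)+\frac{p_0'(\xi_j)}{p_0(\xi_j)}.$$
The score of the column is $\mathbb E(S\mid\text{data})$. Integration in $\xi_j$ gives $\mathbb E(S'\mid\text{data})=0$. So the information of the column is at most $\mathbb E(S-\Gamma S')^2$, for any bounded function $\Gamma$ of the data.

- **The information in one column.** Let $K=\{|y|\le2\eta,\ \phi(z/k-j)\ge1/6\}$. By (22), $|K|\sim1/n$, so the number $M$ of design points in $K$ has bounded moments. In the rest of the column, $f\gtrsim y^2+\eta^2$.

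  Let $i_*$ minimize $|Y_i|$ among the points in $K$. Set $\Gamma=(\partial_\theta f/\partial_{\xi_j}f)(X_{i_*})$, and $\Gamma=0$ if $M=0$. Then $|\Gamma|\le12a/\eta$. The coefficient of $s_i$ in $S-\Gamma S'$ is $O(a(|y|+\eta))$ at $X_i=(y,z)$, and it vanishes for $i=i_*$.

  The prior term has second moment $O(a^2/\eta^2)$. Given the design, $\xi_j$ and the responses in $K$, the terms outside $K$ are independent and centered. Their sum has second moment at most
$$Cnk^q\int\frac{a^2\,dy}{y^2+\eta^2}\lesssim a^2/\eta^2.$$

  In the coordinates $(y/\eta,z/k)$, the function $f/\eta^2$ has bounded second derivatives near $K$. Its gradient is bounded below where $|f|\le\eta^2/4$, since there either $|y|\ge\eta/2$ or $0.1\le\phi\le0.8$. Thus $|\{x\in K:|f|\le r\eta^2\}|\lesssim r|K|$. For a design point uniform on $K$, it follows that $\mathbb E(w_i^{-1/2}\mid\xi_j)\lesssim\ell/\eta^2$.

  Take two such points $i\ne i'$ and condition on $\xi_j$. The density of $Y_{i'}$ is then $O(\ell/\eta^2)$, so
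$$\mathbb E\big[s_i^2I_{\{|Y_{i'}|\le|Y_i|\}}\big]\lesssim\frac\ell{\eta^2}\mathbb E\big[s_i^2|Y_i|\big]\lesssim\frac\ell{\eta^2}\mathbb E\big[w_i^{-1/2}\big]\lesssim\frac{\ell^2}{\eta^4}.$$
Every $i\ne i_*$ in $K$ has a partner $i'$ with $|Y_{i'}|\le|Y_i|$. By the Cauchy–Schwarz inequality, the sum of the terms in $K$ has second moment
$$O\big(a^2\eta^2\,\mathbb EM^3\,\ell^2\eta^{-4}\big)=O(\ell^2a^2/\eta^2).$$

- **Conclusion.** By (22), the total Fisher information is $O(\ell^2)$, uniformly in $\theta$. Hellinger distance along a path is bounded by the integral of the square root of the information. So for a small constant $c'$, the original mixtures at $\theta=0$ and $\theta=c'/\ell$ are within total variation $1/2$.

  On the other hand, $|f_{\xi,\theta}(x_0)|=t^2+\theta at+O(\eta^2)$. By (23), the targets under the two mixtures differ by a quantity of order $at/\ell$. Every estimator therefore has risk $\gtrsim at/\ell$ at some member of the family. Comparison with (24) completes the proof. □

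## 7. Conclusions

With Gaussian noises, known additive noise level and uniform design, the two-point risk for $|f(x_0)|$ is attainable up to logarithms, at every Hölder function and every $\sigma\in[0,1]$, exactly when $d=1$ or $s\le2$. In these cases it is given up to constants by Definition 3. In the other cases it is unattainable for $\sigma=0$ and attainable under (19).

Three questions remain open. For $d\ge2$ and $s>2$, we have not found the smallest order of $\sigma$ that restores attainability. The logarithmic factors are not claimed to be optimal. Finally, the multiscale estimator solves a nonconvex feasibility problem, for which we give no efficient algorithm.
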